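# Entropic Distributed Mirror Descent Converges in Linear Time on Cycles and Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror maps are used in distributed optimization to make local steps cheap. We show that they can also change how the convergence time grows with the network. On a cycle of $N$ agents, the Euclidean proportional-integral protocol with fixed gains needs time of order $N^2$ to reach a fixed accuracy. We prove that the same flow with the entropic mirror map has last-iterate error $O(N/t)$ on cycles and paths, for bounded data of any size, and that this rate is sharp. No agent knows $N$ or keeps a clock, and no stable linear time-invariant protocol can do the same. The proof treats the flow as a damped Toda lattice and bounds its dissipation from below, uniformly in $N$.

## I. INTRODUCTION

In distributed optimization, agents minimize a sum of private costs by talking to their neighbors. Many continuous-time designs use proportional-integral feedback and handle local constraints by projection [2]. Chen, Li, Xu and Hong [1] replace projections by mirror maps, add a Bregman damping, and report shorter running times on a cycle network. Their gain comes from the lower cost of each local step. This leaves a more basic question: can the mirror flow itself be faster than the Euclidean flow?

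Known analyses of distributed mirror descent (MD) give asymptotic, ergodic or exponential convergence [3]–[6]. Their assumptions also admit the quadratic generating function, so they do not separate the two flows in terms of network size. The standard hard networks are cycles and paths. There, smooth averaging rules with one state per agent need time of order $N^2$, and Olshevsky and Tsitsiklis [7] asked what extra variables can achieve. Linear time is possible if the agents know $N$ up to a constant factor [8], and coefficients that depend on a common iteration counter also accelerate averaging [9].

We show that the entropic mirror map gives linear time with neither device. For the MD flow with integral feedback [3] on cycles and paths, Theorem 1 bounds the Bregman error of the last iterate by $O(N^2/t^2)$. Accuracy $\delta$ is thus reached in time $O(N/\delta)$, which is sharp for small $\delta\ge1/N$. The Euclidean flow, and every stable linear time-invariant protocol that does not know $N$, needs time $\Omega(N^2)$. To our knowledge, this is the first proof that a local mirror map improves the exponent of the network size. Theorem 2, which is much simpler, gives a related effect on every balanced digraph.

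The intuition is that integral feedback turns disagreement into waves. Linear waves survive for time $N^2$, whereas nonlinear waves steepen into shocks and lose their energy. Mechanical readings of distributed MD appear in [5], and here the system is a damped Toda lattice [10]. For periodic solutions of hyperbolic systems, Glimm and Lax [11] proved decay at rate $1/t$ for small data, and Chen and Frid [12] proved decay without a rate for large data. We need a rate for large data on a lattice, with no maximum principle.

Several of our tools come from that theory: Tartar's commutation relation [13], DiPerna's use of a few conservation laws near a constant state [14], kinetic entropies [15], a second energy and higher integrability for physical viscosity [16], and interaction functionals [17]. The main new steps are Lemmas 2–4 and the use of the positive kernel of Lemma 1.

Section II collects the tools, and Section III states the problem and the flow. Section IV proves the theorems, Section V gives the lower bounds, and Section VI concludes.

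## II. PRELIMINARIES

### A. Notations

For sequences indexed by the agents, $\langle F\rangle=\frac1N\sum_iF_i$ and $\operatorname{Cov}(F,G)=\langle FG\rangle-\langle F\rangle\langle G\rangle$. The adjacency matrix of the network is $[a_{ij}]$. Positive constants $c,C$ may change from line to line. They may depend on the data bound $R$ below and on fixed auxiliary functions, but never on $N$ or on time.

### B. Convex analysis

For a generating function $\phi$ on $\Omega$, the mirror map is $\Pi^\phi_\Omega(y)=\operatorname{argmin}_{x\in\Omega}\{\phi(x)-y^{\rm T}x\}$. We write $\phi^*$ for the conjugate and $D_\phi$ for the Bregman divergence. The *entropy* is $\phi(x)=\sum_k(x^k\log x^k-x^k)$ on $\mathbb R^n_+$. Its mirror map is the componentwise exponential.

### C. Conservation laws

For a state $U=(x,\nu)\in(0,\infty)\times\mathbb R$, put
$$y=\log x,\qquad r=2\sqrt x,\qquad \xi=\nu+r\cos\theta ,$$
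where $\theta$ is uniform on $[0,\pi]$. Let $\mathbb E$ denote the average over angles. For smooth $g$, define
$$\eta_g=\mathbb E\,g(\xi),\qquad q_g=\tfrac12\mathbb E[(\xi-\nu)g(\xi)]=2x\,\mathbb E[\sin^2\theta\; g'(\xi)].\tag{1}$$
The last equality is an integration by parts. It follows that $|q_g|\le\min\{\sqrt x\|g\|_\infty,\,x\|g'\|_\infty\}$, and differentiation gives
$$\partial_xq_g=\partial_\nu\eta_g=\eta_{g'},\qquad \partial_\nu q_g=x\,\partial_x\eta_g=q_{g'}.\tag{2}$$

A *density* is a function $\eta=\eta_g+\beta y+\text{const}$ with $g''$ and $g'''$ bounded. Its *flux* is $q=q_g+\beta\nu+\text{const}$. The constants are chosen so that both vanish at $U_0=(1,0)$. By (2),
$$\partial_xq\ \text{is globally Lipschitz in }(x,\nu),\qquad |\partial_\nu^2q|\le C\min\{x,\sqrt x\}.\tag{3}$$

A density has *order 1* if $g'$ is bounded. It has *order 2* if $\nabla\eta(U_0)=0$, equivalently $\nabla q(U_0)=0$. A pair of densities of orders $l,\tilde l$ is *admissible* if $l+\tilde l\le3$ and at least one of them has $\beta=0$. We write $[\eta,\tilde\eta]=\eta\tilde q-\tilde\eta q$.

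For two states $U,U'$ with independent angles, and $h>0$, let
$$s=\nu-\nu',\qquad \Delta=|r-r'|,\qquad K_h=\mathbb E\,\frac{\xi-\xi'}{(\xi-\xi')^2+h^2}.$$

**Lemma 1.** Always $sK_h\ge0$. If $|s|>\max\{h,\Delta-h\}$, then $sK_h\ge c|s|/(r+r'+|s|)$ with an absolute constant $c$.

**Proof.** By symmetry, assume $r\ge r'$ and $s>0$. In the upper half-plane, $\mathbb E(\zeta+r\cos\theta)^{-1}=(\zeta^2-r^2)^{-1/2}$. This function is in the Hardy space $H^{3/2}$, so its real part is the Poisson integral of
$$f(t)=\operatorname{sign}(t)\,(t^2-r^2)^{-1/2}\,\mathbf 1_{|t|>r}.$$
The function $F(t)=\mathbb Ef(t+r'\cos\theta')$ is odd. It is nonnegative for $t>0$, because $t+r'\cos\theta'>-r$. With $\pi_h(t)=h/(\pi(t^2+h^2))$, we get
$$K_h=\int_0^\infty[\pi_h(s-t)-\pi_h(s+t)]F(t)\,dt\ge0 .$$

Let $t=\Delta+a$ with $a>0$. If $\theta'<\sqrt{2a/r'}$, then $r<t+r'\cos\theta'\le r+a$. Hence
$$F(t)\ge\frac{\min\{1,\pi^{-1}\sqrt{2a/r'}\}}{\sqrt{a(2r+a)}}\ge\frac1{\pi(r+t)}.$$
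Under the stated condition, each $t\in[s+h,s+2h]$ satisfies $\Delta<t\le3s$ and $\pi_h(s-t)-\pi_h(s+t)\ge1/(10\pi h)$. Integrating over this interval proves the claim. $\square$

## III. FORMULATION AND ALGORITHM

Agent $i$ holds $b_i\in\mathbb R^n$. The agents solve the following consensus problem and its dual, which has a coupled equality constraint:
$$\min_{x\in\Omega}\sum_{i=1}^N\big(\phi(x)-b_i^{\rm T}x\big),\qquad \min_{y_1,\dots,y_N}\sum_{i=1}^N\phi^*(y_i)\ \ \text{s.t.}\ \sum_{i=1}^N(y_i-b_i)=0 .\tag{4}$$
With $\bar b=\langle b\rangle$, the solutions are $x^\star=\Pi^\phi_\Omega(\bar b)$ and $y_i=\bar b$.

**Assumption 1.** The network is an undirected cycle or path with $N\ge3$ agents and unit weights, and $\|b_i\|_\infty\le R$ for all $i$.

**Remark 1.** Any rate for $y_i\to\bar b$ also applies to costs $f(x)-b_i^{\rm T}x$ on a closed convex set $\Omega'$, where $f$ is strongly convex and possibly nonsmooth. Agent $i$ outputs $\Pi^f_{\Omega'}(y_i)$, which is Lipschitz in $y_i$. The softmax on the simplex is an example.

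**Algorithm 1** (MD with integral feedback, for agent $i$). Start from $y_i(0)=b_i$ and $\omega_i(0)=0$, and run
$$\dot y_i=\sum_ja_{ij}(x_j-x_i)+\omega_i,\qquad \dot\omega_i=\sum_ja_{ij}(x_j-x_i),\qquad x_i=\Pi^\phi_\Omega(y_i).$$

**Remark 2.** This is the flow of [3], with the costs carried by $\phi$ and the initial state. The Bregman damping $\nabla\phi(x_i)-y_i$ of [1] vanishes identically for the entropy on $\mathbb R^n_+$ and for $\frac12\|x\|^2$ on $\mathbb R^n$. For this reason we keep a proportional term, which [1] omits. In fact, the convergence statement of [1] needs an extra hypothesis. For $f_i=0$, $g_i=-1$, $A_i=b_i=1$ and $\phi_i=x^2/2$ on $\mathbb R$, its flow gives $x_i(t)=1-\cos t$.

From now on $\phi$ is the entropy, unless stated otherwise. The coordinates decouple, so we take $n=1$. A path is a cycle of length $2N$ with reflected data, so we index the agents by $\mathbb Z_N$.

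Replace $y$ by $y-\bar b$, $x$ by $x/x^\star$, and $t$ by $\alpha t$, where $\alpha=e^{\bar b/2}\in[e^{-R/2},e^{R/2}]$. Algorithm 1 becomes
$$\dot y_i=J_i-J_{i-1},\qquad \dot\nu_i=x_{i+1}-x_i,\qquad J_i=\nu_i+\alpha(x_{i+1}-x_i),\tag{5}$$
with $x_i=e^{y_i}$ and $\nu_i(0)=0$. At all times, $\langle y\rangle=\langle\nu\rangle=\langle J\rangle=0$. Define
$$A=x-1-y,\qquad k=\nu^2/2,\qquad u=k+A,\qquad d_i=(x_{i+1}-x_i)^2+x_i\dot y_i^2 .$$
Summation by parts gives
$$\tfrac{d}{dt}\langle u\rangle=-\alpha\langle(x_{i+1}-x_i)^2\rangle,\qquad \tfrac{d}{dt}\langle J^2/2+A\rangle=-\alpha\langle x\dot y^2\rangle .$$
Thus $V=\langle u+J^2/2+A\rangle$ satisfies
$$\dot V=-\alpha\langle d\rangle,\qquad \langle u\rangle\le V\le C\langle u+d\rangle,\qquad V(0)\le C.\tag{6}$$
In particular, every trajectory is bounded and exists for all time.

## IV. MAIN RESULTS

The goal is to show that $\sqrt V$ halves within time $O(N/\sqrt V)$. Fix $t_0$ and put $\varepsilon=\sqrt{V(t_0)}\le C$. In Lemmas 2–5 we assume $N\varepsilon\ge1$. For $\Lambda\ge1$, set $T=\Lambda N/\varepsilon$, and let an overline denote the average over $[t_0,t_0+T]$. On this interval, (6) gives
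$$\langle u\rangle\le\varepsilon^2,\qquad 1+u_i\le1+N\varepsilon^2\le CN\varepsilon,\qquad N\varepsilon\,\overline{\langle d\rangle}\le C\varepsilon^4/\Lambda .\tag{7}$$

We measure states by
$$m=|\nu|+r,\qquad w=|\nu|+|r-2|,\qquad W=\begin{cases}w^4,&w\le1,\\ w^2(x+w)+|y|,&w>1,\end{cases}$$
and write $\mathcal W=\overline{\langle W\rangle}$. Since $A\ge(\sqrt x-1)^2$ and $x+|y|\le C(1+A)$,
$$w^2\le8u,\qquad (1+x)w^4\le C(1+u)W,\qquad u\le C(\sqrt W+W).\tag{8}$$
If $w\le1$, then $x\in[\frac14,\frac94]$. If $w>1$, then
$$1+m\le4w,\qquad w^2+|y|\le C\min\{u,W\},\qquad xw\le C\sqrt{uW}.\tag{9}$$

Densities and fluxes are evaluated at $U_i=(x_i,\nu_i)$. Define
$$\{\eta,\tilde\eta\}=\operatorname{Cov}(\eta,\tilde q)-\operatorname{Cov}(\tilde\eta,q).$$
The first lemma says that these quantities have small time averages.

**Lemma 2.** Let $(\eta,\tilde\eta)$ be admissible with orders $l,\tilde l$, and let $\vartheta(t)\in[0,1]$ be nonincreasing and $C^1$. Then
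$$\big|\overline{\vartheta\,\{\eta,\tilde\eta\}}\big|\le C\Lambda^{-1/2}\,\varepsilon^{\,l+\tilde l-3}\,(\mathcal W+\varepsilon^4).$$

**Proof.** By antisymmetry, assume that $\tilde\eta$ has $\beta=0$.

*Step 1: balance law.* Put $Q_i=q(x_{i+1},J_i)$. By (2) and (5),
$$\dot\eta_i=\partial_xq(U_i)\,(x_{i+1}-x_i)+\partial_\nu q(U_i)\,(J_i-J_{i-1}).$$
By (3), the first term differs from $q(x_{i+1},J_i)-q(x_i,J_i)$ by at most $Cd_i$. The second differs from $q(x_i,J_i)-q(x_i,J_{i-1})$ by at most
$$C\min\{x_i,\sqrt{x_i}\}\,|\dot y_i|\,\big(|\dot y_i|+|x_{i+1}-x_i|\big)\le Cd_i .$$
Therefore $\dot\eta_i=Q_i-Q_{i-1}+O(d_i)$.

*Step 2: sizes.* Taylor's formula for $w\le1$, and (9) for $w>1$, give $|\eta|\le C(w^l+|\beta y|\mathbf 1_{w>1})$. Since $\sqrt x|y|\le C(1+x)$, it follows that
$$\langle|\eta|\rangle\le C\varepsilon^l,\qquad \sqrt x\,|\eta|\le C(1+\sqrt x)w^l,\qquad |\eta|\le C(1+u).\tag{10}$$
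Next we claim, with right sides evaluated at site $i$,
$$\begin{aligned}|Q_i-q_i|&\le C\big[(1+\sqrt x)\,w^{l-1}\sqrt d+d\big],\\ |Q_{i-1}-q_i|&\le C\big[\sqrt x\,w^{l-1}\sqrt d+d\big]\quad\text{if }\beta=0.\end{aligned}\tag{11}$$
Note that $|J_i-\nu_i|\le C\sqrt d$ and $|J_{i-1}-\nu_i|\le C(1+x^{-1/2})\sqrt d$. We change the argument $\nu$ first, and then $x$.

If $w\le1$, then (11) follows from (3) and $|\nabla q(U_i)|\le Cw^{l-1}$. If $w>1$, then $|q_{g'}(x_i,\cdot)|\le C\min\{x,\sqrt x\}w^{l-1}$ on the whole line. Also $|\partial_xq(U_i)|\le Cw^{l-1}$, and $\partial_xq$ is Lipschitz. As $\partial_\nu q=q_{g'}+\beta$, we again obtain (11).

*Step 3: interaction functional.* Let $\kappa(j)=1-j/N$ for $0\le j<N$, extended periodically, so that $\kappa(j)-\kappa(j-1)=\mathbf 1_{j\equiv0}-1/N$. Set
$$M=\frac1N\sum_{i,j}\kappa(i-j)\,\tilde\eta_i\,\eta_j .$$
By (10), $|M|\le CN\varepsilon^{l+\tilde l}$. Integration by parts in time gives $|\overline{\vartheta\dot M}|\le C\varepsilon^{l+\tilde l+1}/\Lambda$. Step 1 and summation by parts give
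$$\dot M=\operatorname{Cov}(\tilde\eta_i,Q_i)-\operatorname{Cov}(\eta_i,\tilde Q_{i-1})+O(N\varepsilon\langle d\rangle).$$
Now use (7), (10), (11) and $|\tilde\eta|\le Cw^{\tilde l}$:
$$\big|\dot M+\{\eta,\tilde\eta\}\big|\le C\big\langle(1+\sqrt x)(w+\varepsilon)^{l+\tilde l-1}\sqrt d\,\big\rangle+CN\varepsilon\langle d\rangle .$$
We have $(w+\varepsilon)^{l+\tilde l-1}\le\varepsilon^{l+\tilde l-3}(w+\varepsilon)^2$. By Cauchy–Schwarz, (7) and (8),
$$\big\langle(1+\sqrt x)(w+\varepsilon)^2\sqrt d\,\big\rangle\le C\big(\langle W\rangle+\varepsilon^4\big)^{1/2}\big(N\varepsilon\langle d\rangle\big)^{1/2}.$$
Averaging in time and applying (7) completes the proof. $\square$

The next lemma supplies a combination of brackets that is positive on the whole state space, except at $U_0$.

**Lemma 3.** There is a linear combination $P$ of the brackets of four admissible pairs, each with $l+\tilde l=3$, such that $P\ge cW$ everywhere.

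**Proof.** *Step 1: moderate states.* Put $z=x-1$. Take the four choices
$$(g,\beta)=\big(\tfrac{\xi^2}4,\tfrac12\big),\quad\big(\tfrac{\xi^3}6-\xi,0\big),\quad(\xi,0),\quad\big(\tfrac{\xi^4}{48}+\tfrac{\xi^2}4,-\tfrac34\big),$$
and multiply each $g$ by a smooth compactly supported cutoff equal to 1 on $[-3,3]$. For $m\le3$, the resulting densities and fluxes are
$$\begin{array}{ll}\eta_1=y+\frac u2,& q_1=\nu+\frac{\nu z}2,\\[2pt] \eta_2=\nu\big(\frac k3+z\big),& q_2=xk+\frac{z^2}2,\\[2pt] \eta_3=\nu,& q_3=z,\\[2pt] \eta_4=k+\frac{kz}2+\frac{k^2}{12}+\frac{3A}4+\frac{z^2}8,\qquad& q_4=\nu\big(z+\frac{xk}6+\frac{z^2}4\big).\end{array}\tag{12}$$
Their orders are $1,2,1,2$. Let $P_0=[\eta_1,\eta_2]+[\eta_3,\eta_4]$. For $m\le3$, expansion gives
$$P_0=\Big(\frac16+\frac{5z}{12}\Big)k^2+\Big(\frac{z^2}4-\frac{xA}2\Big)k+\frac{3z}4\Big(\frac{z^2}2-A\Big)-\frac{z^2A}4 .\tag{13}$$
We need three facts about $P_0$.

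(a) Near $U_0$, $P_0=\nu^4/24+z^4/8+O(w^5)$.

(b) For all states, $P_0\ge|y|/2-C(1+m^2)$. Indeed, $\eta_1-y/2$, $\eta_2$, $\eta_3$ and $\eta_4+3y/4$ are bounded. Moreover, $q_2=\frac12+O(\sqrt x)$, $q_3=-1+O(\sqrt x)$, and $q_1,q_4=O(1+m)$. Thus $P_0=-y/2+O(1+m^2)$, and $y\le m$.

(c) If $m\le2$ and $U\ne U_0$, then $P_0>0$. Here $a=1-x\in(0,1)$ and $k\le2(1-\sqrt x)^2$. The first term of (13) is at least $-ak^2/4\ge-a(1-\sqrt x)^4$. The second is nonnegative, since $A=\sum_{j\ge2}a^j/j\le a^2/(2x)$. Put $B=A-a^2/2$. Comparing power series gives $aA\le\frac32B$, so the last two terms sum to at least $\frac38aB$. Finally,
$$B=\int_{\sqrt x}^1\frac{2(1-v^2)^2}{v}\,dv\ge\frac83(1-\sqrt x)^3 .$$
Hence $P_0\ge a\sqrt x\,(1-\sqrt x)^3>0$.

Fact (a) covers a neighborhood of $U_0$, and (b) covers small $x$ with $m\le3$. On the remaining compact set we use (c) and continuity. This gives $m_3\in(2,3)$ such that $P_0\ge cW$ whenever $m\le m_3$.

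*Step 2: large states.* Fix $2<m_1<m_2<m_3$. Let $G\ge0$ be smooth and even, zero exactly on $[-m_1,m_1]$, and equal to $|\xi|$ for large $|\xi|$. Let $H$ be smooth, odd and nondecreasing, zero exactly on $[-m_2,m_2]$, and equal to $\xi|\xi|$ for large $|\xi|$. The pairs $(\eta_G,\eta_{\xi G})$ and $(\eta_H,y)$ are admissible with $l+\tilde l=3$.

By (1), with $\xi'$ an independent copy of $\xi$,
$$[\eta_G,\eta_{\xi G}]=\tfrac14\mathbb E\big[G(\xi)G(\xi')(\xi-\xi')^2\big]\ge c\,xm^2\,\mathbf 1_{m\ge m_2}.$$
For the inequality, take $\nu\ge0$ by symmetry. Then $\xi\ge m\cos\theta$, so $G(\xi)\ge cm$ on a fixed interval of small angles.

Next, $[\eta_H,y]=\nu\eta_H-yq_H$. Here $\nu\eta_H\ge0$ and $0\le q_H\le Cxm\mathbf 1_{m\ge m_2}$, so $yq_H\le Cxm^2\mathbf 1_{m\ge m_2}$. Fix $\gamma>0$ with $(1-2\gamma)m_3>m_2$, and let $m\ge m_3$. If $r\le\gamma m$, then $\xi$ has the sign of $\nu$ and $|\xi|\ge(1-2\gamma)m$, so $\nu\eta_H\ge cm^3$. Otherwise $xm^2\ge cm^3$. For large $C_1$, we conclude that
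$$P_1=C_1[\eta_G,\eta_{\xi G}]+[\eta_H,y]\ge c\,(xm^2+m^3)\,\mathbf 1_{m\ge m_3}.$$
For $m\ge m_3$ we have $W\le C(xm^2+m^3)+|y|$. By (b), $P=P_0+C_2P_1$ works for large $C_2$. $\square$

Combining the two lemmas bounds $W$, which is of fourth order near $U_0$, in terms of the energy.

**Lemma 4.** For all $\Lambda$ above a constant, $\mathcal W\le C\varepsilon^4(\Lambda^{-1/2}+\varepsilon^2)$.

**Proof.** Let $F$ be a density or a flux. By Taylor's formula for $w\le1$ and (9) for $w>1$,
$$F=F^{(1)}(y,\nu)+F^{(2)}(r-2,\nu)+O(\sqrt{uW}),$$
where $F^{(1)}$ is a linear form and $F^{(2)}$ is a quadratic form. Since $\langle F^{(1)}\rangle=0$,
$$\langle F\rangle=\langle F^{(2)}\rangle+O(\varepsilon\langle W\rangle^{1/2}),\qquad |\langle F^{(2)}\rangle|\le C\varepsilon^2 .$$
A density also satisfies $|\eta-\eta^{(1)}|\le Cu$, so $|\langle\eta\rangle|\le C\varepsilon^2$. Hence
$$\langle\eta\rangle\langle\tilde q\rangle=\langle\eta^{(2)}\rangle\langle\tilde q^{(2)}\rangle+O(\varepsilon^3\langle W\rangle^{1/2}).$$

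Put $p=(r-2)^2/2$ and $\chi=\nu(r-2)$. The quadratic parts of the four rows of (12) are
$$\big(\tfrac{k+p}2,\tfrac\chi2\big),\qquad(\chi,\,k+p),\qquad(0,\,p),\qquad(k+p,\,\chi).$$
The densities and fluxes built from $G$ and $H$ vanish near $U_0$.

Let $\mathcal B$ be obtained from $P$ by replacing each $[\cdot,\cdot]$ by $\{\cdot,\cdot\}$. Then
$$\langle P\rangle=\mathcal B+\tfrac12\big(\langle k\rangle^2-\langle p\rangle^2\big)-\tfrac12\langle\chi\rangle^2+O(\varepsilon^3\langle W\rangle^{1/2}).$$
Similarly, $u=k+p+O(\sqrt{uW})$ and $yz=2p+O(\sqrt{uW})$. Since $\{y,\nu\}=\langle yz\rangle-2\langle k\rangle$,
$$\tfrac12\big(\langle k\rangle^2-\langle p\rangle^2\big)=-\tfrac14\langle u\rangle\{y,\nu\}+O(\varepsilon^3\langle W\rangle^{1/2}).$$
Lemma 3 now gives
$$c\langle W\rangle\le\mathcal B-\tfrac14\langle u\rangle\{y,\nu\}+C\varepsilon^3\langle W\rangle^{1/2}.$$

Average in time. Apply Lemma 2 to $\mathcal B$ with $\vartheta=1$, and to $\{y,\nu\}$ with $\vartheta=\langle u\rangle/\varepsilon^2$. The result is
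$$\mathcal W\le C\Lambda^{-1/2}(\mathcal W+\varepsilon^4)+C\varepsilon^3\mathcal W^{1/2}.$$
As $\mathcal W$ is finite, the claim follows. $\square$

Lemma 4 forces decay when $\varepsilon$ is small. For larger $\varepsilon$ we add Lemma 1.

**Lemma 5.** There is $\Lambda$, depending only on $R$, such that $V(t_0+\Lambda N/\varepsilon)\le\varepsilon^2/4$.

**Proof.** Otherwise there is a sequence of counterexamples, with varying $N$, data and $t_0$, along which $\Lambda\to\infty$. All limits below are along this sequence. By (6) and (7), eventually $\overline{\langle u\rangle}\ge c\varepsilon^2$. By (8) and Lemma 4, $\overline{\langle u\rangle}\le C\varepsilon^2(\Lambda^{-1/4}+\varepsilon)$. So $\varepsilon$ and $\overline{\langle u\rangle}$ stay bounded away from zero. We show that $\overline{\langle u\rangle}\to0$.

By Lemma 4, $\mathcal W$ is bounded. By Lemma 2, $\overline{\{\eta,\tilde\eta\}}\to0$ for each fixed admissible pair. Choose a time in $[t_0,t_0+T]$ and two sites $i,j$, uniformly and independently. Put $U=U_i$ and $U'=U_j$ at that time, and write $\mathbf E$ for the expectation.

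Take $g=\sin\tau\xi$ and $\tilde g=\cos\tau\xi$. The averages $\overline{\{\eta_g,\eta_{\tilde g}\}}$ are bounded uniformly in $\tau$, because $|\eta_g|\le1$ and $|q_g|\le\sqrt x$. By dominated convergence, for each fixed $h\in(0,1)$,
$$I_h=\int_0^\infty e^{-h\tau}\,\overline{\{\eta_g,\eta_{\tilde g}\}}\,d\tau\to0 .$$
By (1),
$$\eta_g(U)q_{\tilde g}(U')-\eta_{\tilde g}(U)q_g(U')=\tfrac12\mathbb E\big[(\xi'-\nu')\sin\tau(\xi-\xi')\big].$$
Integrate against $e^{-h\tau}$ and symmetrize in $U,U'$. This gives $\frac14(sK_h+L_h-1)$, where
$$L_h(U,U')=\mathbb E\,\frac{h^2}{(\xi-\xi')^2+h^2}\in[0,1].$$
Therefore
$$4I_h=\mathbf E\,L_h(U,U)-\mathbf E\big[sK_h+L_h(U,U')\big].$$
If $r<\sqrt h$, then $A\ge\log(1/h)$. Since $\mathbf EA\le C$, we obtain
$$\limsup\mathbf E[sK_h]\le\mathbb E\,\frac h{(\cos\theta-\cos\theta')^2+h}+\frac C{\log(1/h)}.\tag{14}$$
The right side tends to zero with $h$.

Pass to a subsequence along which the law of $(r,r',s)$ converges weakly, and write $\mathbf E_\infty$ for the limit. The lower bound in Lemma 1, extended by zero, is lower semicontinuous. So its limit expectation also obeys (14). Letting $h\to0$ and using Fatou's lemma, we find that under the limit law, almost surely
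$$s=0\quad\text{or}\quad|s|<\Delta .\tag{15}$$

On the other hand,
$$\mathbf E\big[(y-y')(x-x')-s^2\big]=2\,\overline{\{y,\nu\}}\to0 .$$
Cauchy–Schwarz applied to $r-r'=\int_{y'}^ye^{v/2}dv$ gives $(y-y')(x-x')\ge\Delta^2$. Moreover $\mathbf E|s|^3\le C(1+\mathcal W)$, so $\mathbf Es^2\to\mathbf E_\infty s^2<\infty$. Thus $\mathbf E_\infty\Delta^2\le\mathbf E_\infty s^2$, and (15) forces $s=0$ almost surely.

It follows that $\overline{\langle\nu^2\rangle}=\frac12\mathbf Es^2\to0$, and then $\overline{\langle yz\rangle}\to0$. Since $A\le yz$, we get $\overline{\langle u\rangle}\to0$, a contradiction. $\square$

We can now state the main theorem, in the original variables.

**Theorem 1.** Under Assumption 1, let $\phi$ be the entropy. There are $c,C>0$, depending only on $R$, such that Algorithm 1 satisfies, for all $N$, $n$ and $t>0$,
$$\frac1N\sum_{i=1}^ND_\phi\big(x^\star,x_i(t)\big)\le Cn\,\frac{N^2}{t^2}\,e^{-ct/N^2},\qquad \frac1N\sum_{i=1}^N\|y_i(t)-\bar b\|_1\le Cn\,\frac Nt .$$
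The coupled constraint in (4) holds at all times.

**Proof.** The constraint holds because $\langle y\rangle=0$ in (5). In one coordinate, $D_\phi(x^\star,x_i)=x^\star A_i$ and $|y|\le C(\sqrt A+A)$. As $V$ is bounded, it suffices to prove $V(t)\le C(N/t)^2e^{-ct/N^2}$.

Apply Lemma 5 at the successive times when $\sqrt V$ has halved, and sum the geometric series. This gives $t\le2\Lambda N/\sqrt{V(t)}$ whenever $V(t)\ge N^{-2}$. Hence $V(t)\le(2\Lambda N/t)^2$ for $t\le2\Lambda N^2$.

Afterwards $V\le N^{-2}$, so $A_i\le1$ and $|y_i|\le2$ for all $i$. The Poincaré inequality on the cycle, applied to $y$ and $J$, gives $V\le CN^2\langle d\rangle$. By (6), $\dot V\le-cV/N^2$, and the bound follows. $\square$

**Remark 3.** The speedup is not a hidden change of gains. For $\bar b=0$, the entropic and Euclidean flows have the same linearization at the solution.

On directed networks, transport needs no integral term. A maximum principle is then available, and the classical one-sided estimate of Oleinik (see [18] for lattices) gives a short proof that also allows private generating functions. Let $\tau_{\mathcal G}$ be the largest expected hitting time of the Markov chain with jump rates $a_{ij}$.

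**Theorem 2.** On a strongly connected weight-balanced digraph, run the scalar flow
$$\dot y_i=\sum_ja_{ij}(x_j-x_i),\qquad y_i=\phi_i'(x_i),\qquad y_i(0)=b_i .$$
Suppose that each $\phi_i$ is convex and $C^3$. Suppose also that $0<\phi_i''\le\mu$ and $\phi_i'''\le-\gamma\phi_i''$ on the interval spanned by the initial values $x_j(0)$, where $\gamma>0$. Then the minimizer $x^\star$ of $\sum_i(\phi_i(x)-b_ix)$ satisfies
$$\max_i|x_i(t)-x^\star|\le\frac{\mu\,\tau_{\mathcal G}}{\gamma t}.$$

**Proof.** By the maximum principle, the $x_i$ stay in that interval. For $v_i=\dot x_i$, differentiation gives
$$\dot v_i\ge\gamma v_i^2+\frac1{\phi_i''(x_i)}\sum_ja_{ij}(v_j-v_i).$$
So $v=\min_iv_i$ obeys $\dot v\ge\gamma v^2$ almost everywhere, and $v\ge-1/(\gamma t)$. Hence $\sum_ja_{ij}(x_i-x_j)\le\mu/(\gamma t)$ for every $i$. Dynkin's formula, for the chain started at $i$ and stopped at $j$, gives $x_i-x_j\le\mu\tau_{\mathcal G}/(\gamma t)$. By weight balance, $\sum_i\phi_i'(x_i)=\sum_ib_i$, so $x^\star$ lies between $\min_ix_i$ and $\max_ix_i$. $\square$

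On the directed cycle, $\tau_{\mathcal G}=N-1$. On the undirected cycle, $\tau_{\mathcal G}$ has order $N^2$, so this argument cannot replace Theorem 1.

## V. EXAMPLES

We compare the flows analytically on a cycle with $N\ge4$ and scalar data $|b_i|\le1$. Let $T_N(\delta)$ be the supremum, over such data, of the times at which $\langle|y-\bar b|\rangle>\delta$.

**Proposition 1.** For $\delta\le1/8$, Algorithm 1 satisfies
$$T_N(\delta)\ge\frac{N^2}{2\pi^2}\log\frac1{2\delta}-2N\qquad\text{for }\phi=\tfrac12x^2,$$
$$T_N(\delta)\ge\min\Big\{\frac N{1300\,\delta},\frac{N^2}{40}\Big\}-2N\qquad\text{for the entropy}.$$

**Proof.** Put $\psi_i=\cos(2\pi i/N)$ and $\lambda=4\sin^2(\pi/N)$, and take $b=a\psi$. Let
$$Y=2\langle y\psi\rangle,\qquad Z=-2\langle\omega\psi\rangle/\sqrt\lambda,\qquad F=2\langle(x-y)\psi\rangle .$$
The error is at least $Y/2$, and
$$\dot Y=-\lambda(Y+F)-\sqrt\lambda\,Z,\qquad\dot Z=\sqrt\lambda\,(Y+F).$$
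For $F=0$, this system is nonexpansive, and $Y=ae^{-\lambda t/2}$ at all multiples of the period $2\pi/\sin(2\pi/N)\le2N$. Taking $a=1$ proves the first bound.

For the entropy, take $a=8\delta$. Then $|F|\le2\langle A\rangle\le2\langle u\rangle(0)\le2a^2$. By variation of constants, $Y\ge ae^{-\lambda t/2}-6\sqrt\lambda\,a^2t$ at the same times. This exceeds $2\delta$ when $t\le\min\{1/\lambda,\,1/(24a\sqrt\lambda)\}$, which proves the second bound. $\square$

Together with Theorem 1, this shows that the entropic flow has $T_N(\delta)=\Theta(N/\delta)$ for $1/N\le\delta\le10^{-4}$. Other fixed gains or additional states cannot make a linear flow competitive.

**Proposition 2.** Consider a protocol
$$\dot s_i=\sum_{|j|\le j_0}B_js_{i+j},\qquad s_i(0)=b_iv\in\mathbb R^p,\qquad y_i=\tilde v^{\rm T}s_i,$$
whose coefficients do not depend on $N$. Suppose that on every cycle it has no eigenvalue with positive real part, and that $y_i\to\bar b$. Then $T_N(\delta_0)\ge cN^2$ for some $\delta_0,c>0$ and all large $N$.

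**Proof.** By continuity, $B(\varphi)=\sum_jB_je^{\mathrm ij\varphi}$ has no eigenvalue with positive real part for any real $\varphi$. Call an eigenvalue *slow* if it tends to the imaginary axis as $\varphi\to0$. The sum of the real parts of the slow eigenvalues is smooth, nonpositive, and zero at $\varphi=0$. So each of these real parts is at least $-C\varphi^2$.

For $\varphi=2\pi/N$, the data $b_j=e^{\mathrm ij\varphi}$ produce $y_j=(\Gamma(t,\varphi)+O(e^{-ct}))\,b_j$. Here $\Gamma$ comes from the slow spectral subspace and is continuous in $\varphi$. Since $\Gamma(t,0)\to1$, there is $t_1$ with $|\Gamma(t_1,\varphi)|\ge\frac12$ for all small $\varphi$.

Put $\tau=1/(C\varphi^2)$. The sequence $\Gamma(t_1+j\tau,\varphi)$ obeys a linear recurrence of order at most $p$, whose roots have modulus at least $1/e$. Solving it for the earliest term gives
$$\tfrac12\le(1+e)^p\max_{1\le j\le p}|\Gamma(t_1+j\tau,\varphi)| .$$
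Thus the real or the imaginary part of $b$ has error at least a constant at some time after $\tau\ge cN^2$. $\square$

## VI. CONCLUSIONS

Replacing the identity by the exponential in a proportional-integral flow lowers its convergence time on cycles and paths from quadratic to linear in the number of agents, with the sharp error $N/t$. A mirror map can therefore speed up communication as well as local computation.

The result has limits. The gain concerns accuracies well above $1/N$, and methods that know $N$ have a better dependence on the accuracy. The constant in Lemma 5 comes from a compactness argument and is not explicit. Theorem 1 covers the entropy, cycles and paths, and costs that differ by linear terms. Other generating functions and higher-dimensional undirected lattices remain open.
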